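# Sharp query bounds for a finite family of quasi-asymptotically pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the cost of finding a point with residual at most $\varepsilon$ for $N$ uniformly $L$-Lipschitzian quasi-asymptotically pseudocontractive self-mappings of the infinite-dimensional Hilbert ball that have a common fixed point. Let $L$ exceed an absolute constant, let the asymptotic sequence $\{k_n\}$ be nonincreasing with $k_1>1$, and let $\varepsilon\le\frac1{100}\min\{1,\sqrt{k_1-1}\}$. If a query returns an entire orbit, the optimal number of queries has order $L^2\varepsilon^{-2}$ for one mapping, but $(NL^2+L^4)\varepsilon^{-2}$ for $N\ge2$ mappings. If a query returns a single value, we also determine the dependence on $\{k_n\}$. The lower bounds hold for all randomized methods, and deterministic hybrid projection methods attain them. In particular, for two mappings and $k_n=1+n^{-\mu}$ with $\mu\ge1$, the parallel algorithm of Gao, Ma and Zhou with step size $1/(4L)$ takes the optimal order of steps.

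**Keywords** Quasi-asymptotically pseudocontractive mappings · Hybrid algorithms · Lower bounds · Query complexity

**Mathematics Subject Classification (2020)** 47H09 · 47H10 · 65Y20 · 68Q17

## 1 Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space with closed unit ball $B$. We write $P_C$ for the metric projection onto a nonempty closed convex set $C$, and $F(T)$ for the set of fixed points of $T:C\to C$. The mapping $T$ is *uniformly $L$-Lipschitzian* when all its powers are $L$-Lipschitz. It is *quasi-asymptotically pseudocontractive* with sequence $k=\{k_n\}\subset[1,\infty)$, $k_n\to1$, when $F(T)\ne\emptyset$ and

$$\langle T^nx-x,\,x-p\rangle\le(k_n-1)\|x-p\|^2\qquad(x\in C,\ p\in F(T),\ n\ge1).\tag{1.1}$$

We always take $k$ nonincreasing, and we put

$$m(t)=\min\{n\ge1:k_n\le1+t\},\qquad t>0.$$

Let $\mathcal F(N,L,k)$ consist of the families $T_1,\dots,T_N:B\to B$ whose members have both properties and for which $F=\bigcap_iF(T_i)\neq\emptyset$. An *$\varepsilon$-solution* is a point $x\in B$ with $\max_i\|x-T_ix\|\le\varepsilon$.

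**Definition 1.1** A *method* knows $N,L,k,\varepsilon$. It chooses pairs $(i,x)$ adaptively, possibly at random, and then outputs a point. A *value query* at $(i,x)$ returns $T_ix$, and an *orbit query* returns $(T_i^nx)_{n\ge1}$. All other computation is free. We denote by $Q_{\rm val}$ and $Q_{\rm orb}$ the least query budgets with which some method finds an $\varepsilon$-solution with probability at least $2/3$ for every family in $\mathcal F(N,L,k)$.

*Remark 1.1* Clearly $Q_{\rm orb}\le Q_{\rm val}$. A lower bound on $Q_{\rm orb}$ limits every iteration scheme that uses a bounded number of powers $T_i^n$ per step, whatever its exponents and projections are.

Hybrid projection methods for nonexpansive mappings were studied in [2, 3]. They were carried over to asymptotically pseudocontractive mappings by Zhou [4], and to the class (1.1) by Zhou and Su [5] and Liu et al. [6]. Gao, Ma and Zhou [1] proved strong convergence of three such algorithms for finite families and compared their speed on examples in dimensions one and two. With $C=B$ and $x_0=0$, their parallel algorithm [1, (3.12)] reads

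$$\begin{cases}C_1=B,\quad x_1=0,\\ i_n\in\operatorname{argmax}_i\|x_n-T_i^nx_n\|,\quad e_n=x_n-T_{i_n}^nx_n,\quad y_n=x_n-\alpha_ne_n,\\ C_{n+1}=\{h\in C_n:\alpha_n[1-(1+L)\alpha_n]\|e_n\|^2\le\langle x_n-h,\,y_n-T_{i_n}^ny_n\rangle+4(k_n-1)\},\\ x_{n+1}=P_{C_{n+1}}0.\end{cases}\tag{1.2}$$

No worst-case rate is given in [1].

For one nonexpansive mapping the optimal number of value queries has order $\varepsilon^{-1}$ [7, 8]; see [9] for a recent account. When $k_n\equiv1$, inequality (1.1) is a Minty condition. The extragradient method [10] then needs $O(L^2\varepsilon^{-2})$ values of a single mapping, and in finite dimension the ellipsoid method is available [11]. We know of no earlier lower bound that accounts for the sequence $k$, or that allows free access to powers which must all be $L$-Lipschitz.

This leads to the following question: how much faster than the algorithms of [1] can any method be on the same class?

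We answer it for $L$ above an absolute constant and $\varepsilon\le\frac1{100}\min\{1,\sqrt{k_1-1}\}$. Up to absolute constant factors, both outside and inside $m$, the answer is as follows.

| | $Q_{\rm orb}$ | $Q_{\rm val}$ |
|---|---|---|
| $N=1$ | $L^2\varepsilon^{-2}$ | $L^2\varepsilon^{-2}\,m(\varepsilon^2/L)$ |
| $N\ge2$ | $(NL^2+L^4)\varepsilon^{-2}$ | $NL^2\varepsilon^{-2}+L^4\varepsilon^{-2}\,m(\varepsilon^2/L^3)$ |

Thus a second mapping costs an extra factor $L^2$. This happens even when $k_1$ is arbitrarily close to $1$ and $k_n=1$ for all $n\ge2$.

Several ingredients are borrowed. The upper bounds use the shrinking projections of [3] and the half-spaces of [1]. The lower bounds use the classical fixed-point-free mapping $-R$, where $R$ is a Lipschitz retraction onto the sphere [12]; a version with variable radius appears in [13, §11.1]. Chains of hidden directions are standard in complexity theory [14, 15], and the links of a chain are distributed at random among $N$ functions in [16]. Our main task is to make such a chain compatible with (1.1) and with a Lipschitz bound for every power, without losing any power of $L$.

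## 2 Preliminaries

Constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ are absolute unless stated otherwise. In any Hilbert space, $[h]_t$ denotes the projection of $h$ onto the closed ball of radius $t\ge0$ about $0$. We use repeatedly that

$$\|[h]_t-[h']_{t'}\|\le\|h-h'\|+|t-t'|.$$

**Lemma 2.1** [12] *In an infinite-dimensional normed space, the unit sphere is a Lipschitz retract of the closed unit ball.*

Let $W$ be complex $\ell^2$, regarded as a real Hilbert space, and let $U_\phi$ be multiplication by $e^{\mathrm i\phi}$. Composing a retraction from Lemma 2.1 with $[\cdot]_1$, we fix a Lipschitz mapping $R$ from $W$ to its unit sphere such that $R(h)=h/\|h\|$ for $\|h\|\ge1$.

The next lemma is a quantitative form of the first step of the proofs in [1].

**Lemma 2.2** *Let $T$ belong to a family in $\mathcal F(N,L,k)$, where $L\ge1$. For $x\in B$ put $\alpha=1/(4L)$, $e=x-T^nx$, $y=x-\alpha e$ and $f=y-T^ny$. Then*

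$$Z=\{h:\tfrac\alpha2\|e\|^2\le\langle x-h,f\rangle+4(k_n-1)\}$$

*contains $F$. If $\|e\|\ge r>0$ and $k_n-1\le r^2/(64L)$, then $\operatorname{dist}(x,Z)\ge r/(24L)$.*

*Proof* We have $\|f-e\|\le(1+L)\alpha\|e\|\le\|e\|/2$. For $p\in F$, (1.1) gives

$$\langle x-p,f\rangle=\alpha\langle e,f\rangle+\langle y-p,f\rangle\ge\tfrac\alpha2\|e\|^2-4(k_n-1).$$

Under the additional hypotheses, each $h\in Z$ satisfies $\frac\alpha4\|e\|^2\le\langle x-h,f\rangle\le\frac32\|e\|\,\|x-h\|$. □

**Lemma 2.3** *Let $X\subset4B$ be closed and convex, and let $S:X\to X$ be uniformly $L$-Lipschitzian and satisfy (1.1). Then $Tx=\frac14SP_X(4x)$ has these properties on $B$, and $F(T)=\frac14F(S)$. A query to $T$ can be answered by one query of the same type to $S$. Moreover, $x'=P_X(4x)$ satisfies $\|x'-Sx'\|\le4\|x-Tx\|$.*

*Proof* We have $T^nx=\frac14S^nx'$. This and the nonexpansiveness of $P_X$ give everything except (1.1). For $h=4x$ and $p\in F(S)$,

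$$\langle S^nx'-h,h-p\rangle=\langle S^nx'-x',x'-p\rangle+\langle S^nx'-x',h-x'\rangle+\langle x'-h,h-p\rangle.$$

The last two terms are nonpositive because $x'=P_Xh$. The first is at most $(k_n-1)\|h-p\|^2$. □

Consider a random family on a fixed domain, determined by independent finite-valued variables $\kappa_1,\dots,\kappa_K$. We call it a *$(K,\gamma)$-chain*, for a given type of query, if there is a relation "$x$ detects $\kappa_j$", depending only on $x$ and $\kappa_j$, with two properties:

1. A fixed $x$ detects a given $\kappa_j$ with probability at most $\gamma$.
2. For each $0\le\ell<K$, some function of the query $(i,x)$ and of $\kappa_1,\dots,\kappa_{\ell+1}$ equals the answer whenever $x$ detects no $\kappa_j$ with $j>\ell$.

**Lemma 2.4** *After fewer than $K$ queries to a $(K,\gamma)$-chain, the output of any method detects $\kappa_K$ with probability at most $K^2\gamma$.*

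*Proof* Fix the random seed, pad the run to $K-1$ queries, and regard the output as its $K$th point. Simulate the run by answering query $t$ with the function in property 2 for $\ell=t-1$. The $t$th simulated point depends only on $\kappa_1,\dots,\kappa_{t-1}$. Hence, with probability at least $1-K^2\gamma$, for every $t$ this point detects none of $\kappa_t,\dots,\kappa_K$. On that event the simulated and true runs coincide, by induction. □

## 3 Main results

**Theorem 3.1** *Let $L\ge1$ and $0<\varepsilon\le1$. If $N=1$, then*

$$Q_{\rm orb}\lesssim\frac{L^2}{\varepsilon^2},\qquad Q_{\rm val}\lesssim\frac{L^2}{\varepsilon^2}\,m\Big(\frac{\varepsilon^2}{256L}\Big).$$

*If $N\ge2$, then*

$$Q_{\rm orb}\lesssim\frac{NL^2+L^4}{\varepsilon^2},\qquad Q_{\rm val}\lesssim\frac{NL^2}{\varepsilon^2}+\frac{L^4}{\varepsilon^2}\,m\Big(\frac{\varepsilon^2}{1024L^3}\Big).$$

*These bounds are attained by deterministic methods.*

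*Proof* **Step 1** Bound the number of cuts.

Fix $r>0$ and put $M=m(r^2/(64L))$. Maintain a closed convex set $C\supset F$, initially $B$, and the point $x=P_C0$. If $\|x-T_i^nx\|\ge r$ for some $n\in\{M,M+1\}$, a *cut with $T_i$* replaces $C$ by $C\cap Z$, with $Z$ from Lemma 2.2. Testing for and making a cut costs at most two orbit queries or $2(M+1)$ value queries. Any later point $x'$ lies in the current set $C$, so

$$\|x'-x\|^2\le\|x'\|^2-\|x\|^2.\tag{3.1}$$

All points lie in $B$. By Lemma 2.2 there are therefore at most $(24L/r)^2$ cuts.

**Step 2** Treat $N=1$.

Take $r=\varepsilon/2$ and cut for as long as possible. At the end, $T^Mx$ and $T^{M+1}x$ are both within $r$ of $x$. Thus $T^Mx$ is an $\varepsilon$-solution.

**Step 3** Treat $N\ge2$.

Take $r=\varepsilon/(4L)$ and work in phases. A phase begins by evaluating every $T_ix$. If $x$ is an $\varepsilon$-solution, stop. Otherwise choose $i$ with $\|x-T_ix\|>\varepsilon$, and cut with this $T_i$ until $\|x-T_ix\|\le\varepsilon/2$. A cut is available until then, because

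$$\|x-T_ix\|\le\|x-T_i^{n+1}x\|+L\|x-T_i^nx\|\qquad(n\ge1).\tag{3.2}$$

Since $I-T_i$ is $2L$-Lipschitz, a completed phase displaces $x$ by at least $\varepsilon/(4L)$. By (3.1), at most $16L^2/\varepsilon^2$ phases are completed. Together with Step 1, this proves the bounds. □

We now construct the mapping behind the lower bounds. Fix integers $M,b\ge1$ and numbers $\lambda\ge5$ and $0<\delta\le1/(8\lambda)$. Put $J=\lfloor(8\delta)^{-2}\rfloor$ and $E=\mathbb R^b$. Choose standard basis vectors of $E$, called *keys*:

$$\xi_{j,l}\quad(1\le j\le J,\ 1\le l\le M),\qquad\zeta.$$

Put $p_j=4\delta\xi_{j,M}$ and $p=(p_j)_j$, so that $\|p\|\le1/2$. Let $X$ be the set of all

$$x=(u,y,w,v,z)\in E^J\oplus E^J\oplus E^{J\times(M-1)}\oplus W\oplus E$$

with $\|u_j\|\le4\delta$ for every $j$, $\|w\|\le\delta$, and $\|y\|,\|v\|,\|z\|\le1$. This closed convex set lies in the ball of radius $2$ and does not depend on the keys. Put $x^*=(p,p,0,0,\zeta)$.

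The component $v$ will jump between antipodal points of a small sphere, which keeps the residual large. Moving $v$ outward to this sphere can violate (1.1). The violation is offset by a move of $u$ when it is small, by a move of $y$ when it is large, and by a move of $z$ at the end of the chain. The component $w$ delays the moves of $u$ and $y$ until step $M$.

Let $\chi(t)=\min\{1,(2-t)_+\}$. It equals $1$ for $t\le1$ and $0$ for $t\ge2$. For $x\in X$ define

$$\theta=\min\{1,8\|z-\zeta\|\},\qquad\tau=\delta\theta,\qquad\sigma=\min\{\tau,(\lambda\tau-\|v\|)_+\},$$

$$d_j=\|u_j-p_j\|,\qquad D_j=\min\{d_j,\|y_j-p_j\|\},\qquad D_0=0,$$

$$g=\Big[\big(\min\{D_j,\delta\}\,\chi(D_{j-1}/\delta)\big)_{j=1}^J\Big]_\delta,\qquad\eta=\max\{\chi(D_J/\delta),\,\chi(4\|z-\zeta\|)\},$$

$$z^+=z+[\zeta-z]_{\sigma\eta},\qquad\theta^+=\min\{1,8\|z^+-\zeta\|\}\le\theta.$$

Define a nonnegative array $a=[\tilde a]_\delta$, truncated in the Euclidean norm of the whole array, by

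$$\tilde a_{j,0}=3\sigma g_j/\delta,\qquad\tilde a_{j,l}=\big(2\langle w_{j,l},\xi_{j,l}\rangle-\|w_{j,l}\|\big)_+\quad(1\le l<M).$$

Set $a_{j,l}=0$ for $l<0$. Note that $\|\tilde a\|^2\le9\sigma^2+\|w\|^2$. Next put

$$A_{j,l}=\Big(\sum_{l'<l}a_{j,l'}^2\Big)^{1/2},\qquad\rho_{j,n}=\big(\min\{d_j,8\delta\theta^+\}-2\lambda(A_{j,M}-A_{j,M-n})\big)_+,$$

$$\beta_l=\chi\big(10-10\|(a_{j,l})_j\|/\delta\big).$$

Define self-mappings of the unit ball of $E^J$ by

$$\Pi h=p+[h-p]_{2\theta^+},\qquad G_lh=\Big[h+2\lambda\beta_l\big([p_j-h_j]_{a_{j,l}}\big)_j\Big]_1.$$

Finally, let $Sx=(u^+,y^+,w^+,v^+,z^+)$, where

$$\begin{cases}u_j^+=p_j+[u_j-p_j]_{\rho_{j,1}},\\ y^+=\Pi G_{M-1}y,\\ w_{j,l}^+=a_{j,l-1}\xi_{j,l}\quad(1\le l<M),\\ v^+=-\lambda\delta\theta^+\,U_{\pi\sigma/(2\tau)}R(v/\tau)\quad(v^+=0\text{ if }\tau=0).\end{cases}\tag{3.3}$$

Each component respects its constraint, so $S$ maps $X$ into $X$.

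A vector $h\in E$ *detects* a key $\xi$ if $\langle h,\xi\rangle>\|h\|/2$. The point $x$ detects $\xi_{j,l}$ with $l<M$ if $w_{j,l}$ does, detects $\xi_{j,M}$ if $u_j$ or $y_j$ does, and detects $\zeta$ if $z$ does. It detects a group of keys if it detects one of them. A vector detects at most three basis vectors. If $h$ does not detect $\xi$, then $\|h-t\xi\|^2\ge\|h\|^2-t\|h\|+t^2$, and so

$$\|h-t\xi\|\ge t/2\qquad(t>0).\tag{3.4}$$

**Theorem 3.2** *The mapping $S$ defined by (3.3) has the following properties.*

(a) *It is uniformly $O(\lambda)$-Lipschitzian, and $F(S)=\{x^*\}$.*

(b) *The quantity $\langle S^nx-x,x-x^*\rangle$ is at most $128\lambda\delta^2\|x-x^*\|^2$ for $n<M$, and at most $0$ for $n\ge M$.*

(c) *If $x$ detects neither $\xi_{J,M}$ nor $\zeta$, then $\theta=\theta^+=1$ and $\|x-Sx\|\ge\lambda\delta/2$.*

(d) *Let the keys be independent and uniform, and let $\gamma=6(M+1)/b$. Then $S$ is a $(JM,\gamma)$-chain for value queries and a $(J,\gamma)$-chain for orbit queries. In both cases the last variable contains $\xi_{J,M}$ and $\zeta$.*

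*Proof* **Step 1** Compute the powers and the fixed points of $S$.

We have $\|v^+\|=\lambda\delta\theta^+$, so $\sigma$ vanishes on the range of $S$. On that range, $S$ leaves $z$ unchanged and reverses the sign of $v$. The array belonging to $Sx$ is the shifted array $(a_{j,l-1})_{j,\,0\le l<M}$. By induction, the components of $S^nx$ are

$$\begin{gathered}z^{(n)}=z^+,\qquad v^{(n)}=(-1)^{n-1}v^+,\qquad w^{(n)}_{j,l}=a_{j,l-n}\xi_{j,l},\\ u_j^{(n)}=p_j+[u_j-p_j]_{\rho_{j,n}},\qquad y^{(n)}=\Pi G_{M-n}\cdots\Pi G_{M-1}y.\end{gathered}\tag{3.5}$$

All auxiliary quantities here are those of the initial point $x$.

Since $\|a\|\le\delta$, at most one column $(a_{j,l})_j$ has norm above $3\delta/4$. Also $G_l$ is the identity when that column has norm at most $0.8\delta$, and $\Pi^2=\Pi$. As $a$ depends continuously on $x$, each point of $X$ has a neighbourhood on which, for a fixed $l$, the component $y^{(n)}$ is given by a single one of the formulas

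$$\Pi y,\qquad\Pi G_ly,\qquad\Pi G_l\Pi y.\tag{3.6}$$

If $Sx=x$, then (3.5) gives $v^+=-v^+$, and hence $\theta^+=0$. It follows that $z=\zeta$, $u=y=p$, $v=0$ and $w=w^{(M)}=0$. Conversely, $Sx^*=x^*$.

**Step 2** Show that every $S^n$ is $O(\lambda)$-Lipschitz.

Recall that $\lambda\delta\le1/8$, $\sigma\le\delta$ and $\|g\|\le\delta$, and note that $\eta$ is $O(1/\delta)$-Lipschitz. It follows in turn that

$$\theta,\quad\lambda\tau,\quad\sigma,\quad(D_j)_j,\quad g,\quad\sigma\eta,\quad z^+,\quad\theta^+,\quad a,\quad(A_{j,l})_j$$

are $O(1)$-Lipschitz functions of $x$. Since $8\delta\sqrt J\le1$, the vector $(\rho_{j,n})_j$ is $O(\lambda)$-Lipschitz. This settles $z^{(n)}$, $w^{(n)}$ and $u^{(n)}$.

The vector $([p_j-h_j]_{a_{j,l}})_j$ has norm at most $\delta$ and is $O(1)$-Lipschitz in $(h,x)$, while $\beta_l$ is $O(1/\delta)$-Lipschitz. Hence $G_lh$ is $O(\lambda)$-Lipschitz in $(h,x)$. Since $\Pi h$ is $O(1)$-Lipschitz in $(h,x)$, each formula in (3.6) is $O(\lambda)$-Lipschitz. Convexity of $X$ turns this local bound for $y^{(n)}$ into a global one.

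Finally, $v^+=-\lambda\delta\theta^+\Omega([v/\tau]_\lambda)$, where

$$\Omega(h)=U_{\frac\pi2\min\{1,(\lambda-\|h\|)_+\}}R(h)$$

has norm $1$ and is $O(1)$-Lipschitz. For two points with $0<\tau\le\tau'$,

$$\tau\big\|[v/\tau]_\lambda-[v'/\tau']_\lambda\big\|=\big\|[v]_{\lambda\tau}-\tfrac\tau{\tau'}[v']_{\lambda\tau'}\big\|\le\|v-v'\|+2\lambda(\tau'-\tau).$$

Because $\delta\theta^+\le\tau$, we obtain $\|v^+-v'^+\|\lesssim\lambda\|x-x'\|$. If $\tau=0$, the same bound follows from the Lipschitz continuity of $\theta^+$. This proves (a).

**Step 3** Estimate the five components of the inner product in (b).

Write $\langle S^nx-x,x-x^*\rangle=\Delta_u+\Delta_y+\Delta_w+\Delta_v+\Delta_z$. From (3.5) and $\sigma\le\|z-\zeta\|$ we get

$$\Delta_u\le-\sum_jd_j\min\{d_j,\,2\lambda(A_{j,M}-A_{j,M-n})\}\le0,\qquad\Delta_z=-\sigma\eta\|z-\zeta\|.\tag{3.7}$$

Also $\Delta_w\le\frac12(\|w^{(n)}\|^2-\|w\|^2)\le\frac92\tau^2$. For $n\ge M$ we have $w^{(n)}=0$, so $\Delta_w\le0$.

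Write $G_lh=[h+f]_1$, where $\|f\|\le2\lambda\delta\le1/4$. If $\|h+f\|>1$, then $\langle h+f,h-p\rangle>0$, because $\|f+p\|\le3/4$. Truncation therefore cannot increase the inner product with $h-p$, and

$$\langle G_lh-h,h-p\rangle\le-2\lambda\beta_l\sum_j\|h_j-p_j\|\min\{\|h_j-p_j\|,a_{j,l}\}\le0.\tag{3.8}$$

Let $h$ be $y$ or $\Pi y$, so that $h-p=\omega(y-p)$ with $0\le\omega\le1$. Then $\langle G_lh-p,y-p\rangle\le\|y-p\|^2$. This follows from (3.8) if $\omega>0$, and from $G_lp=p$ if $\omega=0$. A final application of $\Pi$ multiplies the left side by a number in $[0,1]$. Hence $\Delta_y\le0$ in each case of (3.6).

If $\tau=0$, all five terms are nonpositive and (b) holds. Assume $\tau>0$ and put $s=\sigma/\tau$. We claim that

$$\Delta_v\le\lambda\tau^2\quad\text{if }s=1,\qquad\Delta_v\le\min\{\lambda s,1\}\tau^2\quad\text{if }s<1.\tag{3.9}$$

In all cases $\Delta_v\le|\langle v^+,v\rangle|-\|v\|^2$ and $\|v^+\|\le\lambda\tau$. If $s=1$, then either $\|v\|<\tau$ or $v^+\perp v$, which gives the first bound. If $s<1$, then $\|v\|\ge(\lambda-s)\tau\ge\tau$, and the first of these is an equality when $s>0$. Using $\cos(\pi s/2)\le1-s^2$, we find

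$$\Delta_v\le\|v\|\big(\lambda\tau\cos(\pi s/2)-\|v\|\big)\le\|v\|\,\tau s(1-\lambda s).$$

This is nonpositive if $s=0$ or $\lambda s\ge1$, and is at most $\lambda s\tau^2$ otherwise. So (3.9) holds.

For every $n$, the sum of the five terms is thus at most $(\lambda+\frac92)\tau^2\le128\lambda\delta^2\|z-\zeta\|^2$.

**Step 4** Show that the sum is nonpositive for $n\ge M$.

Only $\Delta_v$ can now be positive. If $\eta=1$, then

$$-\Delta_z\ge\sigma\theta/8\ge\lambda s\tau^2\ge\Delta_v.$$

Suppose $\eta<1$. Then $D_J>\delta$ and $\|z-\zeta\|>1/4$. Hence $\theta=\theta^+=1$, $\tau=\delta$, and $\Pi$ is the identity. The first $j$ with $D_j>\delta$ contributes an entry $\delta$ to the vector whose truncation is $g$. Therefore $\|g\|=\delta$ and $0\le g_j\le D_j$ for all $j$. Since $\|\tilde a\|\le\sqrt{10}\,\delta$,

$$a_{j,0}\ge\tfrac3{\sqrt{10}}\,sg_j\ge0.9\,sg_j.$$

If $s<1$, we use $A_{j,M-n}=0$ and $A_{j,M}\ge a_{j,0}$ in (3.7):

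$$-\Delta_u\ge\sum_jg_j\min\{g_j,\lambda sg_j\}=\min\{1,\lambda s\}\delta^2\ge\Delta_v.$$

If $s=1$, then $\beta_0=1$, all other $\beta_l$ vanish, and $y^{(n)}=G_0y$. By (3.8),

$$-\Delta_y\ge1.8\lambda\|g\|^2\ge\lambda\delta^2\ge\Delta_v.$$

This proves (b).

**Step 5** Prove (c) and (d).

Under the hypothesis of (c), inequality (3.4) gives $D_J\ge2\delta$ and $\|z-\zeta\|\ge1/2$. Thus $\eta=0$, $z^+=z$, $\theta=\theta^+=1$ and $\|v^+\|=\lambda\delta$. Either $\|v\|<\delta$, or $\langle v^+,v\rangle\le0$. In both cases $\|v-v^+\|\ge(\lambda-1)\delta$, which proves (c).

Give $\xi_{j,l}$ the number $(j-1)M+l$, and group $\zeta$ with key number $JM$. Suppose that $x$ detects no key numbered above $\ell$, where $\ell<JM$. As above, $z^+=z$, $\theta^+=1$, $\Pi$ is the identity, and $\sigma$ and $v^+$ depend only on $x$.

By (3.4), $D_j\ge2\delta$ whenever $jM>\ell$. Hence $g$ and $a$ can be computed from $x$ and the first $\ell$ keys, and

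$$a_{j,l}=0\quad\text{whenever }(j-1)M+l>\ell.\tag{3.10}$$

In (3.3), the key $\xi_{j,l}$ has a further effect only if $a_{j,l-1}\ne0$. This is clear for $l<M$. For $l=M$, if $a_{j,M-1}=0$, then $u_j^+=u_j$ and the $j$th increment in $G_{M-1}$ vanishes. So $Sx$ is determined by $x$ and the first $\ell+1$ keys.

For orbit queries, let $\kappa_j=(\xi_{j,1},\dots,\xi_{j,M})$, with $\zeta$ added to $\kappa_J$. If $x$ detects no $\kappa_j$ with $j>j_0$, where $j_0<J$, then (3.10) with $\ell=j_0M$ shows that all rows $j>j_0+1$ of $a$ vanish. By (3.5), the orbit is determined by $x$ and $\kappa_1,\dots,\kappa_{j_0+1}$.

A fixed point of the domain $X$ detects any one key with probability at most $6/b$. This proves (d). □

**Theorem 3.3** *There are absolute constants $L_0$ and $\Gamma$ such that the following holds for all $L\ge L_0$ and all nonincreasing $k$.*

(i) *If $N=1$ and $0<\varepsilon\le1/100$, then*

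$$Q_{\rm orb}\gtrsim\frac{L^2}{\varepsilon^2},\qquad Q_{\rm val}\gtrsim\frac{L^2}{\varepsilon^2}\,m\Big(\frac{\Gamma\varepsilon^2}{L}\Big).$$

(ii) *If $N\ge2$ and $0<\varepsilon\le\frac1{100}\min\{1,\sqrt{k_1-1}\}$, then*

$$Q_{\rm orb}\gtrsim\frac{NL^2+L^4}{\varepsilon^2},\qquad Q_{\rm val}\gtrsim\frac{NL^2}{\varepsilon^2}+\frac{L^4}{\varepsilon^2}\,m\Big(\frac{\Gamma\varepsilon^2}{L^3}\Big).$$

*Proof* Each mapping below will be uniformly $\Lambda\lambda$-Lipschitzian, for one absolute constant $\Lambda\ge1$. Put $L_0=5\Lambda$, $\lambda=L/\Lambda$ and $\Gamma=25600\Lambda^3$.

The domains lie in the ball of radius $4$ of a space isometric to $H$, and they do not depend on the random choices. By Lemma 2.3, it suffices to give random families on which a method with too few queries reaches residual $4\varepsilon$ with probability less than $2/3$. The dimension $b$ is always chosen last, sufficiently large.

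**Step 1** Prove (i).

Take $S$ with $\delta=10\varepsilon/\lambda$ and $M=m(128\lambda\delta^2)$. For $n<M$ we have $k_n-1>128\lambda\delta^2$, so $S$ satisfies (1.1) by Theorem 3.2(b). Apply Theorem 3.2(c), (d) and Lemma 2.4. After fewer than $J$ orbit queries, or fewer than $JM$ value queries, the output has residual at least $\lambda\delta/2=5\varepsilon$ with probability at least $0.9$. Since $J\gtrsim L^2/\varepsilon^2$, assertion (i) follows.

**Step 2** Obtain the terms with $L^4$ in (ii).

Take $\delta=10\varepsilon/\lambda^2$ and $M=m(256\lambda\delta^2)$. Let $S_1$ and $S_2$ be the mappings (3.3) with parameters $\lambda$ and $2\lambda$ respectively, and with the same $\delta$, $M$ and keys. On $X\times[-1,1]$ define

$$T_i(x,q)=(S_ix,\,q_i(x)),\qquad q_i(x)=(-1)^i\lambda\min\big\{\big|\|v\|-i\lambda\tau\big|,\ \lambda\tau\big\}\qquad(i=1,2).$$

Put $T_i=T_2$ for $i>2$. We have $|q_i|\le\lambda^2\tau\le10\varepsilon$, so these are self-mappings.

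The function $q_i$ is $O(\lambda)$-Lipschitz and vanishes on the range of $S_i$. Hence $T_i^n(x,q)=(S_i^nx,0)$ for $n\ge2$. It follows that $T_i$ is uniformly $O(\lambda)$-Lipschitzian, has the single fixed point $(x^*,0)$, and satisfies (1.1) for $n\ge2$.

For $n=1$, the last coordinate contributes

$$(q_i(x)-q)q\le\tfrac14q_i(x)^2\le16\lambda^4\delta^2\|z-\zeta\|^2.$$

Since $256\lambda\delta^2+16\lambda^4\delta^2\le1900\varepsilon^2\le k_1-1$, inequality (1.1) holds for $n=1$ as well.

If $x$ does not detect $\zeta$, then $\tau=\delta$, so $q_1(x)$ and $q_2(x)$ do not depend on the keys. The family is therefore a chain with the parameters of Theorem 3.2(d). For such $x$, the triangle inequality also gives

$$q_2(x)-q_1(x)\ge\lambda^2\delta=10\varepsilon.$$

Whatever $q$ is, one of the two residuals is at least $5\varepsilon$. Lemma 2.4 now yields $Q_{\rm orb}\ge J$ and $Q_{\rm val}\ge JM$, where $J\gtrsim L^4/\varepsilon^2$.

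**Step 3** Construct a family for the term $NL^2/\varepsilon^2$.

Put $\delta=10\varepsilon/\lambda$, $J=\lfloor(8\delta)^{-2}\rfloor$, $N'=\lfloor N/2\rfloor$ and $Q=\lfloor JN'/16\rfloor$.

Let $S':X'\to X'$ be a copy of (3.3) with parameters $M'=1$, $\lambda'=5$, and $\delta'$ so small that $J'>Q$. Its role is to remove unwanted fixed points. Write $x'^*$ for its fixed point and $\vartheta(x')$ for its function $\theta^+$. By the proof of Theorem 3.2, $\vartheta$ is $O(1)$-Lipschitz, $\vartheta\circ S'=\vartheta$, and $\vartheta(x')\le8\|x'-x'^*\|$.

Independently, choose uniform keys $\xi_1,\dots,\xi_J$, and choose each $i_j$ uniformly among the indices in $\{1,\dots,N\}$ that have the parity of $j$. Put $p_j=4\delta\xi_j$. The domain consists of the triples $(x',u,q)\in X'\times E^J\times[-1,1]$ with $\|u_j\|\le4\delta$ for every $j$. Put

$$\bar d_0=0,\qquad\bar d_j=\min\{\|u_j-p_j\|,\,8\delta\vartheta(x')\},$$

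$$r_{i,j}=\begin{cases}8\delta\min\{\vartheta(x'),\,1-\chi(\bar d_{j-1}/\delta)\},&i=i_j,\\ 8\delta\vartheta(x'),&i\ne i_j.\end{cases}$$

Define $T_i(x',u,q)=(S'x',u^+,q^+)$ by

$$u_j^+=p_j+[u_j-p_j]_{r_{i,j}},\qquad q^+=(-1)^i\lambda\min\{\|u^+-u\|,\,\delta\vartheta(x')\}.$$

Since $i_{j-1}\ne i_j$, applying $T_i$ changes none of the radii $r_{i,j}$. Thus $T_i^n(x',u,q)=(S'^nx',u^+,0)$ for $n\ge2$. As $8\delta\sqrt J\le1$, the component $u^+$ is $O(1)$-Lipschitz, so $T_i$ is uniformly $O(\lambda)$-Lipschitzian. Its only fixed point is $(x'^*,p,0)$.

The components $x'$ and $u$ contribute nonpositive terms to the left side of (1.1). So does $q$ when $n\ge2$. When $n=1$, it contributes at most

$$\tfrac14(q^+)^2\le1600\varepsilon^2\|x'-x'^*\|^2\le(k_1-1)\|x'-x'^*\|^2.$$

Hence the family is admissible.

Suppose that $\vartheta(x')=1$ and that $u_J$ does not detect $\xi_J$. By (3.4) there is a first $j$ with $\bar d_j>\delta$. For $i=i_j$ we have $u_j^+=p_j$, and therefore $q^+=(-1)^i\lambda\delta$. For an index of the other parity, $q^+$ is zero or has the opposite sign. So some residual is at least $\lambda\delta/2=5\varepsilon$.

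**Step 4** Show that $Q$ orbit queries do not suffice for this family.

Suppose that $\vartheta(x')=1$ and that $u_j$ does not detect $\xi_j$ for any $j>\ell$. Then $T_i$ leaves $u_j$ unchanged for $j\ge\ell+2$, and also for $j=\ell+1$ unless $i=i_{\ell+1}$.

Fix the method's random seed and simulate its run with a counter $\ell$, initially $0$. Answer the $X'$ component as in Lemma 2.4. Answer the other components by setting $\vartheta=1$ and using the rule just stated. Increase $\ell$ by one after each query with $i=i_{\ell+1}$, and stop if $\ell=J$.

Each simulated point, including the output, is chosen independently of the keys not yet used. A union bound shows that, for large $b$, with probability at least $0.9$ no such point detects an unused key. On that event the simulation agrees with the true run. If also the counter stays below $J$, then Theorem 3.2(c) and Step 3 show that the output has residual at least $5\varepsilon$.

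Call $j$ *quick* if the counter passes from $j-1$ to $j$ within $N'/8$ queries. Before that passage, the simulation depends on $i_j$ only through failed tests. Since $i_j$ is uniform on at least $N'$ indices, $j$ is quick with probability at most $1/8$.

If the counter reaches $J$ within $Q$ queries, at least $J/2$ indices are quick. By Markov's inequality this has probability at most $1/4$. The method therefore succeeds with probability at most $0.35$, and

$$Q_{\rm val}\ge Q_{\rm orb}\ge Q+1\gtrsim NL^2/\varepsilon^2.$$

Combining this with Step 2 proves (ii). □

## 4 Rate of convergence and comparison with the hybrid algorithms

In this section $k_n=1+n^{-\mu}$ with $\mu>0$, $L\ge L_0$ and $0<\varepsilon\le1/100$. Constants may depend on $\mu$. Since $m(t)=\lceil t^{-1/\mu}\rceil$, Theorems 3.1 and 3.3 give

$$Q_{\rm val}\asymp\begin{cases}L^{2+1/\mu}\,\varepsilon^{-2-2/\mu},&N=1,\\ NL^2\varepsilon^{-2}+L^{4+3/\mu}\,\varepsilon^{-2-2/\mu},&N\ge2.\end{cases}\tag{4.1}$$

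**Corollary 4.1** *Let $N=2$, $\mu\ge1$ and $\alpha_n=1/(4L)$. In the worst case over $\mathcal F(2,L,k)$, algorithm (1.2) first reaches an $\varepsilon$-solution after $\Theta(L^4\varepsilon^{-2})$ steps. No method that evaluates a bounded number of powers per step has a smaller worst-case order.*

*Proof* A step of such a method, together with a test of the residual, costs a bounded number of orbit queries. The lower bound thus follows from Theorem 3.3.

For the upper bound, put $r=\varepsilon/(4L)$ and $M=m(r^2/(64L))\lesssim L^3\varepsilon^{-2}$. The sets $C_n$ are nested and contain $F$ [1, proof of Theorem 3.2]. By (3.1), the inequality

$$\|x_{n+1}-x_n\|<r/(24L)$$

fails for at most $(24L/r)^2$ indices. So it holds for two consecutive indices $n,n+1$ with $M\le n\lesssim L^4\varepsilon^{-2}$.

The half-space in (1.2) is contained in that of Lemma 2.2. Hence $\|e_n\|<r$ and $\|e_{n+1}\|<r$. By (3.2) and the choice of $i_n$ and $i_{n+1}$, for every $i$,

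$$\|x_n-T_ix_n\|\le\|e_{n+1}\|+(1+L)\|x_{n+1}-x_n\|+L\|e_n\|\le3Lr<\varepsilon.\qquad\square$$

*Remark 4.1* If each power is computed by composition, step $n$ of (1.2) costs $\Theta(n)$ values. In the setting of Corollary 4.1 its worst-case total is therefore $\Theta(L^8\varepsilon^{-4})$. By (4.1), this can be lowered to order $L^{4+3/\mu}\varepsilon^{-2-2/\mu}$, and no further.

*Remark 4.2* For a general sequence $k$, some condition on $k_1$ is needed in Theorem 3.3(ii). If $k_1-1\le\varepsilon^2/(64L)$, then Lemma 2.2 applies with $n=1$ and $r=\varepsilon$, and $O(NL^2\varepsilon^{-2})$ values suffice.

*Remark 4.3* Some lower bound on $L$ is also needed, since $O(\varepsilon^{-1})$ values suffice for $N=L=1$ [7]. We have not determined the best $L_0$. Our sphere construction uses a fixed-point-free uniformly Lipschitzian self-mapping of a Hilbert ball, and by Ma's theorem [17] none exists with constant below $\pi/2$.

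## 5 Conclusions

For nonincreasing $k$ with $k_1>1$, large $L$ and small $\varepsilon$, we have determined the query complexity of the class studied in [1] on the infinite-dimensional Hilbert ball, jointly in $N$, $L$, $k$ and $\varepsilon$. With free access to powers, the dependence on $L$ is quadratic for one mapping and quartic for two. In the setting of Corollary 4.1, the number of steps of the parallel hybrid algorithm can be improved only by a constant factor, while its number of evaluations can be reduced exactly to the order in (4.1).

## References

1. Gao, X.H., Ma, L.R., Zhou, H.Y.: Three kinds of hybrid algorithms and their numerical realizations for a finite family of quasi-asymptotically pseudocontractive mappings. Numer. Algor. **80**, 1015–1035 (2019)
2. Nakajo, K., Takahashi, W.: Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups. J. Math. Anal. Appl. **279**, 372–379 (2003)
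3. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
4. Zhou, H.Y.: Demiclosedness principle with applications for asymptotically pseudo-contractions in Hilbert spaces. Nonlinear Anal. **70**, 3140–3145 (2009)
5. Zhou, H.Y., Su, Y.F.: Strong convergence theorems for a family of quasi-asymptotic pseudo-contractions in Hilbert spaces. Nonlinear Anal. **70**, 4047–4052 (2009)
6. Liu, Y., Zheng, L., Wang, P., Zhou, H.Y.: Three kinds of new hybrid projection methods for a finite family of quasi-asymptotically pseudocontractive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**, Art. No. 118 (2015)
7. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
8. Park, J., Ryu, E.K.: Exact optimal accelerated complexity for fixed-point iterations. In: Proc. ICML (2022)
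9. Diakonikolas, J.: Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion. arXiv:2506.17698
10. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekonom. i Mat. Metody **12**, 747–756 (1976)
11. Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432
12. Benyamini, Y., Sternfeld, Y.: Spheres in infinite-dimensional normed spaces are Lipschitz contractible. Proc. Amer. Math. Soc. **88**, 439–445 (1983)
13. Acuaviva, A., Acuaviva, P.: Mathematical discovery in the wild: AI-guided proofs in Banach space theory. arXiv:2607.17388
14. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
15. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
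16. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Proc. COLT (2021)
17. Ma, Y.: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799
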